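# THE LAST-ITERATE RATE OF THE MODIFIED MANN ITERATION FOR ASYMPTOTICALLY NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the modified Mann iteration $x_{n+1}=(1-\alpha_n)x_n+\alpha_nT^nx_n$ in a real Hilbert space. Here $T$ is asymptotically nonexpansive with $\sum(k_n-1)<\infty$ and has a fixed point, and the steps $\alpha_n$ stay away from $0$ and $1$. If the variation of the steps on the blocks $[n,2n]$ is bounded, as it is for constant or monotone steps, we prove that $\max_{t\le n}\|x_n-T^tx_n\|=O(1/\sqrt n)$ at every iterate, with a uniform constant. Conversely, for any steps bounded away from $0$ and $1$ and every large $n$, we construct a nonexpansive mapping and a starting point within distance one of a fixed point with $\|x_n-Tx_n\|\ge n^{-1/2}e^{-O(\sqrt{\log n})}$. Under the variation condition, the optimal last-iterate exponent is therefore exactly $1/2$.

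**Key Words and Phrases:** Modified Mann iteration, asymptotically nonexpansive mappings, last iterate, asymptotic regularity, lower bounds.

**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J26, 65K10.

## 1. Introduction

Let $H$ be a real Hilbert space and $C\subset H$ a nonempty closed convex set. Following Goebel and Kirk [4], we call $T:C\to C$ *asymptotically nonexpansive* when
$$\|T^nx-T^ny\|\le k_n\|x-y\|\qquad(x,y\in C,\ n\ge1)$$
for some numbers $k_n\ge1$ tending to $1$. It is *nonexpansive* when one can take $k_n=1$ for all $n$. We write $F(T)$ for its fixed point set.

The standard method for approximating these fixed points is the modified Mann iteration of Schu [9, 10],
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nT^nx_n,\qquad n\ge1.\tag{1.1}$$
The usual hypotheses are that, for some $\sigma<\infty$ and $a\in(0,1/2]$,
$$F(T)\neq\emptyset,\qquad \sum_{n=1}^\infty(k_n-1)\le\sigma,\qquad a\le\alpha_n\le1-a.\tag{1.2}$$
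Under them the residual $\|x_n-Tx_n\|$ tends to zero, and $\{x_n\}$ converges weakly to a fixed point.

For the Krasnoselskii–Mann iteration of a nonexpansive mapping, which uses $T$ in place of $T^n$, the residual is nonincreasing and of order $O(1/\sqrt n)$; see [2, 3]. In (1.1) the operator changes at every step, and monotonicity is lost even for nonexpansive $T$. Kohlenbach and Lambov [6] and Kohlenbach and Leuştean [7] obtained rates of metastability in uniformly convex settings (see also [8]). Such rates locate a finite stretch of good iterates but do not bound a prescribed iterate, and the introduction of [7] expresses doubt that a computable rate of convergence exists in that setting. In Hilbert spaces, Shehu gave the following estimate.

**Theorem 1.1** ([11, Thm. 3.1]). *Under (1.2), both $\min_{j\le n}\|x_j-Tx_j\|$ and $\min_{j\le n}\|x_j-T^jx_j\|$ are $O(1/\sqrt n)$.*

In [11, Rem. 3.2(a)] the lack of monotonicity is identified as the obstacle to removing the minimum. We know of no published rate for the last iterate under (1.2).

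This paper determines the last-iterate exponent when the steps also satisfy
$$\sup_{n\ge1}\sum_{i=n}^{2n}|\alpha_{i+1}-\alpha_i|\le V<\infty.\tag{1.3}$$
This condition covers constant steps, monotone steps, and steps with $|\alpha_{n+1}-\alpha_n|=O(1/n)$.

Under (1.2) and (1.3), Theorem 3.1 removes the minimum with no loss in the rate. It shows that the whole orbit segment $Tx_n,\dots,T^nx_n$ lies within $O(1/\sqrt n)$ of $x_n$. Since $n$ applications of $T$ move $x_n$ so little, one might expect a single application to move it much less. Theorem 3.2, which does not need (1.3), shows that the exponent $1/2$ cannot be improved for $\|x_n-Tx_n\|$, even for nonexpansive mappings.

Section 2 collects four lemmas. Section 3 proves the two theorems, and Section 4 records what remains open.

## 2. Preliminaries

We write $s_+=\max\{s,0\}$. The first lemma is standard.

**Lemma 2.1.** *For $x,y\in H$ and $\alpha\in[0,1]$,*
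$$\|(1-\alpha)x+\alpha y\|^2=(1-\alpha)\|x\|^2+\alpha\|y\|^2-\alpha(1-\alpha)\|x-y\|^2.$$

From now on $k_n$ is the least Lipschitz constant of $T^n$ in $[1,\infty)$, and $k_0=1$. This choice preserves (1.2).

**Lemma 2.2.** *Suppose that $\sum(k_n-1)\le\sigma$, and put $L=1+\sigma$.*

*(i) For $n\ge1$ we have $k_n\le L$ and $k_n-1\le2\sigma L/n$.*

*(ii) For $x\in C$ and integers $m\ge0$, $j\ge2$,*
$$\max_{0\le t\le2j}\|x-T^tx\|^2\le\frac{288L^4}{j}\sum_{c=m}^{m+j-1}\|x-T^cx\|^2.$$

*Proof.* (i) The first bound is clear. By minimality, $k_n\le k_tk_{n-t}$ for $0\le t\le n$. Taking logarithms and summing over $t$ gives $(n+1)\log k_n\le2\sigma$. Now use $k_n-1\le k_n\log k_n$.

(ii) Let $Q$ be the sum on the right, and let $0\le s\le\lfloor j/2\rfloor$. Then
$$\|x-T^sx\|\le\|x-T^{c+s}x\|+L\|T^cx-x\|.$$
Square this and average over $m\le c\le m+j-1-s$ to get $\|x-T^sx\|^2\le8L^2Q/j$. Every $t\le2j$ is a sum of six such numbers $s$, so $\|x-T^tx\|\le6L\sqrt{8L^2Q/j}$. ∎

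**Lemma 2.3** (Hoeffding [5]). *If $\Sigma$ is a finite sum of independent random variables taking values in intervals of lengths $l_i$, then for $s>0$,*
$$\mathbb P(|\Sigma-\mathbb E\Sigma|\ge s)\le2\exp\Big(-2s^2\Big/\sum l_i^2\Big).$$

The last lemma is the building block of the lower bound. When a quantity is evaluated at two points, $\Delta$ denotes the difference of its two values.

**Lemma 2.4.** *Let $0<\lambda\le\mu\le1/4$. For $(p,h,u)\in\mathbb R^3$ put*
$$f=\min\{\lambda p,\mu h\},\qquad \tilde p=p+\lambda(h-f/\mu),\qquad h'=(1-\lambda)(h-f)+\sqrt\lambda\,u.$$
*Then, for any two points of $\mathbb R^3$,*
$$(\Delta\tilde p)^2+(\Delta h')^2+(\Delta f)^2/\mu\le(\Delta p)^2+(\Delta h)^2+(\Delta u)^2.$$

*Proof.* The numbers $q=h-f/\mu$ and $\lambda p-f$ are nonnegative and have product zero. Hence $\Delta q\,(\lambda\Delta p-\Delta f)\le0$, and so
$$(\Delta\tilde p)^2\le(\Delta p)^2+2\Delta f\Delta h-2(\Delta f)^2/\mu+\lambda^2(\Delta q)^2.$$
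Since $\Delta q=(\Delta h-\Delta f)-(1/\mu-1)\Delta f$, we have
$$\lambda^2(\Delta q)^2\le\lambda(\Delta h-\Delta f)^2+2(\Delta f)^2.$$
Convexity of the square gives $(\Delta h')^2\le(1-\lambda)(\Delta h-\Delta f)^2+(\Delta u)^2$. Adding these estimates,
$$(\Delta\tilde p)^2+(\Delta h')^2\le(\Delta p)^2+(\Delta h)^2+(\Delta u)^2+(3-2/\mu)(\Delta f)^2.$$
Finally, $3-2/\mu\le-1/\mu$. ∎

## 3. Main results

We begin with the upper bound.

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space, and let $T:C\to C$ be asymptotically nonexpansive. Let $\{x_n\}$ be generated by (1.1) from $x_1\in C$, and assume (1.2) and (1.3). Then:*

*(i) There is a constant $K$, depending only on $a,\sigma,V$, such that for all $x^*\in F(T)$ and $n\ge1$,*
$$\max_{1\le t\le n}\|x_n-T^tx_n\|\le\frac{K\|x_1-x^*\|}{\sqrt n}.$$

*(ii) $\max_{1\le t\le n}\|x_n-T^tx_n\|=o(1/\sqrt n)$.*

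The idea is to follow each power $T^c$ from the moment $c$ at which the iteration uses it. We bound $\|x_i-T^cx_i\|^2$, for $i\ge c$, in terms of an energy $U_i^c$. A single energy is hard to control. In the sum over $c$, however, the errors caused by the changing exponent telescope along the orbit of $x_i$.

*Proof.* Constants implied by $O(\cdot)$ and $\lesssim$ depend only on $a,\sigma,V$. Put
$$r_n=T^nx_n-x_n,\qquad d_n=\|r_n\|,\qquad\beta_n=\alpha_n(1-\alpha_n).$$

**Step 1: a square-summable majorant.** As in [10, 11], Lemma 2.1 gives
$$\|x_{n+1}-x^*\|^2\le k_n^2\|x_n-x^*\|^2-\beta_nd_n^2,$$
so that $\sum\beta_nd_n^2\le e^{2\sigma}\|x_1-x^*\|^2$. Let
$$\gamma=(1-a)^{1/3},\qquad\rho_n=\sum_{l=1}^n\gamma^{n-l}d_l.$$
Young's convolution inequality yields
$$\sum_{n\ge1}\rho_n^2\lesssim\|x_1-x^*\|^2.\tag{3.1}$$
For $l\le n$ we have
$$d_l\le\rho_l\le\gamma^{l-n}\rho_n,\qquad\|x_n-x_l\|\le\gamma^{l-n}\rho_n.\tag{3.2}$$
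Also $\|x_{n+1}-T^nx_{n+1}\|\le(1-\alpha_n)d_n+k_n\alpha_nd_n\le Ld_n$. Therefore $\|x_{n+1}-Tx_{n+1}\|\le d_{n+1}+L^2d_n$, and
$$\|x_n-Tx_n\|\lesssim\rho_n\qquad(n\ge1).\tag{3.3}$$

We shall use the following consequence of (3.2) and $1-\alpha_i\le\gamma^3$. If $p\in\{1,2\}$, $B\ge0$, and $s_{i+1}\le(1-\alpha_i)s_i+B\rho_i^p$ for $c\le i<n$, then
$$s_n\le\gamma^{3(n-c)}(s_c)_++O(B\rho_n^p).\tag{3.4}$$

**Step 2: auxiliary sequences.** For $1\le c\le i$ define, with $c$ as a superscript index,
$$Y_i^c=T^{i-c}x_i,\qquad X_c^c=x_c,\qquad X_{i+1}^c=(1-\alpha_i)X_i^c+\alpha_iY_i^c.$$
The point $X_i^c$ will serve as an approximate preimage of $x_i$ under $T^c$. Put $R_i^c=Y_i^c-X_i^c$. Then $R_c^c=0$ and, with $t=i-c$,
$$R_{i+1}^c=(1-\alpha_i)R_i^c+(T^{t+1}x_{i+1}-T^{t+1}x_i)+(T^{t+1}x_i-T^tx_i).\tag{3.5}$$
Define real numbers $v_i^c$ and $U_i^c$ by
$$v_c^c=0,\qquad v_{i+1}^c=(1-\alpha_i)v_i^c+\beta_i(\|R_i^c\|^2-d_i^2),\qquad U_i^c=\|x_i-X_i^c\|^2+v_i^c.$$
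By (3.3), the last two terms of (3.5) are $O(\rho_i)$. Hence (3.4) gives
$$\|R_i^c\|+\|R_{i+1}^c\|\lesssim\rho_i,\qquad|v_i^c|\lesssim\rho_i^2.\tag{3.6}$$

We claim that for $n\ge c$,
$$\|x_n-T^cx_n\|^2\le k_c^2U_n^c+O\big((c^{-1}+\gamma^{n-c})\rho_n^2\big).\tag{3.7}$$
The argument is a variance comparison of the kind used in nonlinear ergodic theory [1]. Fix $n$ and set
$$F_i=\|x_i-T^cx_n\|^2-k_c^2\|X_i^c-x_n\|^2.$$
We have $\|T^ix_i-T^cx_n\|\le k_c\|Y_i^c-x_n\|$. Applying Lemma 2.1 to both terms of $F_{i+1}$ therefore gives
$$F_{i+1}\le(1-\alpha_i)F_i+\beta_i(k_c^2\|R_i^c\|^2-d_i^2).$$
By Lemma 2.2(i) and (3.6),
$$F_{i+1}-v_{i+1}^c\le(1-\alpha_i)(F_i-v_i^c)+O(\rho_i^2/c).$$
Moreover, $F_c\le(d_c+L\|x_c-x_n\|)^2\lesssim\gamma^{2(c-n)}\rho_n^2$. Thus (3.4) gives
$$F_n\le v_n^c+O\big((c^{-1}+\gamma^{n-c})\rho_n^2\big).$$
Since $(k_c^2-1)|v_n^c|\lesssim\rho_n^2/c$, this proves (3.7).

Lemma 2.1 and the definition of $v_i^c$ also give the identity
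$$U_{i+1}^c=(1-\alpha_i)U_i^c+\alpha_i\|T^ix_i-Y_i^c\|^2+2\beta_i\big(\langle r_i,R_i^c\rangle-d_i^2\big).\tag{3.8}$$

**Step 3: summation over the powers.** Fix $N\ge8$ and put
$$E^2=\sum_{N/4\le i\le N}\rho_i^2.$$
If $E=0$, then $x_1\in F(T)$ and there is nothing to prove, so assume $E>0$. The interval $[N/4,N/2]$ contains at least $N/8$ integers $m$. Summing over them,
$$\sum_m\sum_{i=m}^N\frac{\rho_i}{\sqrt{i-m+1}}\le2\sqrt N\sum_{N/4\le i\le N}\rho_i\le2NE.$$
We may therefore fix such an $m$ for which, with $j_i=i-m+1$,
$$\sum_{i=m}^N\frac{\rho_i}{\sqrt{j_i}}\le16E.\tag{3.9}$$

Let $\varepsilon_t=K_0(N^{-1}+k_t-1+\gamma^t)$. By Lemma 2.2(i), the constant $K_0=K_0(\sigma)\ge1$ can be chosen so that $k_t^2k_c^2\le1+\varepsilon_t$ for all $t\ge0$ and $c\ge m$. Note that $\sum_{t=0}^N\varepsilon_t\lesssim1$.

In (3.8), use $\|T^ix_i-Y_i^c\|\le k_{i-c}\|T^cx_i-x_i\|$ and then (3.7). Since $U_i^c\ge-O(\rho_i^2)$ by (3.6), we obtain, for $m\le c\le i<N$,
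$$U_{i+1}^c\le(1+\varepsilon_{i-c})U_i^c+2\beta_i\big(\langle r_i,R_i^c\rangle-d_i^2\big)+O(\varepsilon_{i-c}\rho_i^2).\tag{3.10}$$

The weights $w_t=\prod_{0\le s<t}(1+\varepsilon_s)^{-1}$ decrease from $w_0=1$, and $w_N\gtrsim1$. For $m\le i\le N$ put
$$S_i=\sum_{c=m}^iw_{i-c}U_i^c,\qquad Z_i=\sum_{c=m}^iw_{i-c}R_i^c,\qquad G_i=\sum_{c=m}^iw_{i-c},$$
$$z_i=\|Z_i\|/G_i,\qquad P_i=G_iz_i^2.$$
Multiply (3.10) by $w_{i+1-c}$ and sum over $c$, noting that $U_{i+1}^{i+1}=0$. In the middle term we may replace $w_{i+1-c}$ by $w_{i-c}$ at a cost of $O(\rho_i^2)$, by (3.6) and $\sum_t(w_t-w_{t+1})\le1$. Since $2(d_iz_i-d_i^2)\le z_i^2-d_i^2$, it follows that
$$S_{i+1}\le S_i+\beta_iG_i(z_i^2-d_i^2)+O(\rho_i^2).\tag{3.11}$$

**Step 4: the change of exponent telescopes.** Let $\Omega_i=\max_{0\le t\le j_i}\|x_i-T^tx_i\|$. The same replacement of weights, applied to (3.5), gives
$$Z_{i+1}=(1-\alpha_i)Z_i+\sum_{t=0}^{j_i-1}w_t(T^{t+1}x_{i+1}-T^{t+1}x_i)+\sum_{t=0}^{j_i-1}w_t(T^{t+1}x_i-T^tx_i)+O(\rho_i).$$
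The first sum has norm at most $\alpha_id_i(G_i+\sigma)$. By summation by parts, the second sum is a convex combination of the vectors $T^tx_i-x_i$ with $1\le t\le j_i$, so its norm is at most $\Omega_i$. As $G_{i+1}\ge G_i$, we get
$$z_{i+1}\le(1-\alpha_i)z_i+\alpha_id_i+O(\Omega_i+\rho_i)/G_i.$$
For nonnegative numbers, $z\le A+B$ implies $z^2\le A^2+2Bz$. Also $z_{i+1}\lesssim\rho_i$ by (3.6), and $G_{i+1}\le G_i+1$. Hence
$$P_{i+1}\le P_i-\alpha_iG_i(z_i^2-d_i^2)+O(\rho_i\Omega_i+\rho_i^2).$$
Multiply this by $1-\alpha_i$ and add (3.11). The terms containing $G_i$ cancel:
$$S_{i+1}+(1-\alpha_i)P_{i+1}\le S_i+(1-\alpha_i)P_i+O(\rho_i\Omega_i+\rho_i^2).\tag{3.12}$$

**Step 5: conclusion.** Multiply (3.7), with $n=i$, by $w_{i-c}k_c^{-2}$ and sum over $c$. For a suitable constant $K_1\ge0$ this gives
$$0\le\sum_{c=m}^i\|x_i-T^cx_i\|^2\lesssim S_i+K_1\rho_i^2.\tag{3.13}$$
Define
$$\Lambda_i=S_i+(1-\alpha_{i-1})P_i+(K_1+1)E^2.$$
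Then $\Lambda_m=(K_1+1)E^2$, and (3.13) shows that $\Lambda_i\ge aP_i+E^2$. We also have $\Omega_i^2\lesssim\Lambda_i/j_i$. For $i>m$ this follows from (3.13) and Lemma 2.2(ii), and for $i=m$ from (3.3). Using $\sqrt{\Lambda_i}\le\Lambda_i/E$ in (3.12), we obtain
$$\Lambda_{i+1}\le\Lambda_i\left[1+O\Big(|\alpha_i-\alpha_{i-1}|+\frac{\rho_i}{E\sqrt{j_i}}+\frac{\rho_i^2}{E^2}\Big)\right].$$
By (1.3), (3.9) and the definition of $E$, the sums of the three terms over $m\le i<N$ are at most $2V+1$, $16$ and $1$, respectively. Thus $\Lambda_N\lesssim E^2$.

Since $j_N\ge N/2$, (3.13) and Lemma 2.2(ii) now give
$$\max_{1\le t\le N}\|x_N-T^tx_N\|^2\lesssim\frac1N\sum_{i\ge N/4}\rho_i^2.$$
By (3.1), this proves (ii), and it proves (i) for $N\ge8$. For $N<8$, use $\|x_N-T^tx_N\|\le(1+L)e^\sigma\|x_1-x^*\|$. ∎

We next show that the exponent is optimal already for $t=1$.

**Theorem 3.2.** *For every $a\in(0,1/2]$ there are constants $K$ and $N_0$ such that the following hold for every sequence $\{\alpha_n\}\subset[a,1-a]$.*

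*(i) For each $N\ge N_0$ there are a nonexpansive $T:\ell^2\to\ell^2$ with $T0=0$ and a unit vector $x_1$ for which the iterates (1.1) satisfy*
$$\|x_N-Tx_N\|\ge N^{-1/2}e^{-K\sqrt{\log N}}.$$

*(ii) There are a nonexpansive $T:\ell^2\to\ell^2$ with $T0=0$ and a point $x_1$ such that, for every $\eta>0$,*
$$\limsup_{n\to\infty}n^{1/2+\eta}\|x_n-Tx_n\|=\infty.$$

The mapping consists of a slowly moving *clock* and a chain of *gates* joined by shift registers. During the last few iterations the clock operates the gates one after another. Each gate turns a long pulse into a much shorter one and loses only a constant factor in its $\ell^2$ norm. The final pulse occupies a single application of $T$. Nonexpansiveness is checked by adding the energy inequalities of the parts, as in the theory of dissipative systems [12].

*Proof.* Throughout, $N$ is large in terms of $a$ only. We call $T^tx_n$, for $0\le t\le n\le N$, the *state* $(n,t)$, and we order states lexicographically. The states with first index $n$ form *pass* $n$.

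**Step 1: parameters.** Put
$$M=\lceil e^{\sqrt{\log N}}\rceil,\qquad\tau_1=\lfloor aN/4\rfloor,\qquad J=\lfloor\log\tau_1/\log M\rfloor.$$
Let $\tau_j=M^{J+1-j}$ for $2\le j\le J+1$, and $\lambda_j=1/(4\tau_j)$ for $1\le j\le J+1$. Then
$$1\le J\le\sqrt{\log N},\qquad\tau_1\ge aN/5,\qquad\tau_{J+1}=1,\qquad M\le\lambda_{j+1}/\lambda_j\le M^2.$$
Set $m=N-J-2$ and, for $-1\le j\le J+1$,
$$n_j=m+1+j,\qquad b_j=\sum_{i=m}^{m+j}\alpha_i.$$
Thus $n_{J+1}=N$, $b_{-1}=0$ and $a\le b_j-b_{j-1}\le1$. Finally, let
$$\ell=2\lceil N^{3/2}\log N\rceil,\qquad\delta=\frac N\ell,\qquad\kappa=\frac a{200(J+4)^2},\qquad\varepsilon=\delta\sqrt{\frac\kappa{J+1}},$$
$$\Pi=\frac{\varepsilon a^2}{25},\qquad A_1=\frac{\varepsilon a^5}{1000M^2},\qquad A_{j+1}=\frac a{128}A_j.$$

**Step 2: the clock.** Let $W$ be the right shift on $\ell^2(\mathbb Z)$, and let $\xi_1=\ell^{-1/2}\mathbf 1_{\{0,\dots,\ell-1\}}$. As in [2], we describe repeated averaging by Bernoulli variables. Let $B_i\in\{0,1\}$ be independent with means $\alpha_i$, and put
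$$\Sigma_n=\sum_{i<n}iB_i,\qquad s_0=\lfloor\mathbb E\Sigma_m\rfloor+\ell/2,\qquad\nu=W^{s_0}\xi_1,$$
$$\varphi(s)=\langle W^s\xi_1,\nu\rangle=(1-|s-s_0|/\ell)_+,\qquad\theta=\mathbb E\varphi(\Sigma_m)+\delta+1/N.$$
The first component of $T$ is the map $\xi\mapsto\xi'$ defined by
$$\chi=\delta^{-1}(\langle\xi,\nu\rangle-\theta)_+,\qquad\xi'=W\Big(\xi-\frac{\kappa\delta}N\,\chi\,\nu\Big),$$
started at $\xi_1$. Since $\langle\Delta\xi,\nu\rangle\Delta\chi\ge\delta(\Delta\chi)^2$ and $\kappa\le N$, we have
$$\|\Delta\xi'\|^2\le\|\Delta\xi\|^2-\frac{\kappa\delta^2}N(\Delta\chi)^2.\tag{3.14}$$

We claim that $\chi=0$ in all passes $n<m$, and that at state $(n_j,t)$,
$$\Big|\chi-\Big(b_j-\frac{n_j-t}N\Big)_+\Big|\le\frac a{100}\qquad(-1\le j\le J+1).\tag{3.15}$$

To prove this, first run (1.1) with the linear map $W$. Its state $(n,t)$ is $\hat\xi=\mathbb EW^{\Sigma_n+t}\xi_1$, so $\langle\hat\xi,\nu\rangle=\mathbb E\varphi(\Sigma_n+t)$. By Lemma 2.3, the event $|\Sigma_m-\mathbb E\Sigma_m|\le\ell/4$ has probability at least $1-1/N$. On this event,
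$$[\Sigma_m,\Sigma_m+(J+3)N]\subset[s_0-\ell,s_0].$$
The function $\varphi$ has slope $1/\ell$ on the latter interval and is nondecreasing on $(-\infty,s_0]$.

For $n<m$ we have $\Sigma_n+t\le\Sigma_m+N$, and hence $\mathbb E\varphi(\Sigma_n+t)\le\theta$. By induction, $\chi=0$ in these passes, and $\xi=\hat\xi$ up to state $(m,0)$.

For $n=n_j$, the same event and the Lipschitz bound $1/\ell$ for $\varphi$ give
$$\mathbb E\varphi(\Sigma_n+t)-\mathbb E\varphi(\Sigma_m)=\frac1\ell\Big(\sum_{i=m}^{n-1}i\alpha_i+t+O(J)\Big).$$
Consequently, uniformly in $j$, $t$ and the steps,
$$\delta^{-1}(\langle\hat\xi,\nu\rangle-\theta)=b_j-(n_j-t)/N+o(1).$$
As long as $\|\xi-\hat\xi\|\le\delta$, we therefore have $\chi\le J+4$, and one application of $T$ increases $\|\xi-\hat\xi\|$ by at most $\kappa\delta(J+4)/N$. Averaging does not increase the largest deviation so far. Passes $m,\dots,N$ contain at most $(J+3)N$ applications, so by induction
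$$\|\xi-\hat\xi\|\le\kappa\delta(J+4)^2=a\delta/200.$$
This proves (3.15).

**Step 3: the mapping.** For $1\le j\le J$, gate $j$ has two real coordinates $p_j,h_j$ and a register $z_j\in\mathbb R^{L_j}$, where $L_j=n_{j+1}-\tau_{j+1}$. Together with $\xi$, these coordinates form a Hilbert space isometric to $\ell^2$. Define the inputs
$$u_1=\sqrt{\lambda_1}\,A_1\min\Big\{1,\frac{20}a\Big(\chi-b_1+\frac a5\Big)_+\Big\},\qquad u_{j+1}=z_{j,L_j},$$
and the quantities
$$g_j=\varepsilon\min\Big\{\chi,\frac{a^2}{25},\,b_{j-1}+\frac a4-\chi\Big\},\qquad f_j=\min\{\lambda_jp_j,\lambda_{j+1}h_j\},$$
$$\tilde p_j=p_j+\lambda_j\Big(h_j-\frac{f_j}{\lambda_{j+1}}\Big),\qquad o_j=\frac{\min\{(f_j-\lambda_{j+1}A_{j+1})_+,\ \lambda_{j+1}A_{j+1}\}}{\sqrt{\lambda_{j+1}}}.$$
The remaining components of $T$ are
$$\begin{aligned}p_j'&=\big((1-1/N)\tilde p_j+g_j/N\big)_+,\\ h_j'&=(1-\lambda_j)(h_j-f_j)+\sqrt{\lambda_j}\,u_j,\\ z_j'&=(o_j,z_{j,1},\dots,z_{j,L_j-1}).\end{aligned}$$
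Since $\theta>0$, we have $T0=0$. We take $x_1=(\xi_1,0)$.

For any two points, the definitions give
$$(\Delta p_j')^2\le(\Delta\tilde p_j)^2+\frac{\varepsilon^2}N(\Delta\chi)^2,\qquad\|\Delta z_j'\|^2\le\|\Delta z_j\|^2+\frac{(\Delta f_j)^2}{\lambda_{j+1}}-(\Delta u_{j+1})^2,$$
$$(\Delta u_1)^2\le\frac{500A_1^2}{a^3N}(\Delta\chi)^2\le\frac{\varepsilon^2}N(\Delta\chi)^2.$$
Apply Lemma 2.4 to each gate and sum over $j$. The terms $(\Delta u_j)^2$ telescope, so the squared distance in the gate coordinates grows by at most
$$(J+1)\frac{\varepsilon^2}N(\Delta\chi)^2=\frac{\kappa\delta^2}N(\Delta\chi)^2.$$
By (3.14), $T$ is nonexpansive.

At every state all gate coordinates are nonnegative, and the entries of $z_j$ are at most $\sqrt{\lambda_{j+1}}A_{j+1}$, because $T$ and convex combinations preserve these properties. In particular, $0\le u_j\le\sqrt{\lambda_j}A_j$ and $p_j\le\tilde p_j\le p_j+\lambda_jh_j$.

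**Step 4: passage of the pulse.** We prove the following statement by induction on $j=1,\dots,J$.

> $(I_j)$ The input $u_j$ vanishes at all states before $(n_j,n_j-\tau_j)$. It equals $\sqrt{\lambda_j}A_j$ at no fewer than half of the $\tau_j$ states $(n_j,t)$ with $n_j-\tau_j\le t<n_j$.

By (3.15), $\chi\le b_1-a/5$ before state $(n_1,n_1-\tau_1)$. Likewise, $\chi\ge b_1-3a/20$ at $(n_1,t)$ when $1\le n_1-t\le\lceil\tau_1/2\rceil$. This gives $(I_1)$.

Assume $(I_j)$, and write $\lambda=\lambda_j$, $\mu=\lambda_{j+1}$. Up to and including state $(n_j,n_j-\tau_j)$ we have $h_j=f_j=0$, $z_j=0$ and $\tilde p_j=p_j$. Since $g_j\le\Pi$, we also have $p_j\le\Pi$ there. The gate goes through four phases.

*(a) Charging $p_j$.* By (3.15), $g_j=\Pi$ during the last $\tau_1$ applications of $T$ in pass $n_{j-1}$. At the end of that pass, therefore,
$$p_j\ge\Pi(1-e^{-a/5})\ge a\Pi/10.$$
Both coefficients in (1.1) are at least $a$. Hence $p_j\ge a^2\Pi/10$ at $(n_j,0)$, and
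$$p_j\ge a^3\Pi/10\quad\text{at }(n_{j+1},0).\tag{3.16}$$

*(b) Emptying $p_j$.* At $(n_j,t)$ with $t\ge n_j-2\tau_1$, (3.15) gives $\chi\ge b_{j-1}+0.49a$, so $g_j\le-\varepsilon a/5$. Since $\tau_1\varepsilon a/(5N)\ge\Pi$ and $\tau_j\le\tau_1$, we get $p_j=0$ at $(n_j,n_j-\tau_j)$.

*(c) Loading $h_j$.* During the remaining $\tau_j=1/(4\lambda)$ applications in pass $n_j$, we obtain in turn
$$h_j\le A_j/4,\qquad p_j\le A_j/16,\qquad f_j\le\lambda A_j/16\le\mu A_{j+1}.$$
The last inequality holds because $M\ge8/a$. Thus $o_j=0$, and the register $z_j$ is still zero at $(n_{j+1},0)$. In these applications we also have
$$h_j'\ge h_j-\tfrac5{16}\lambda A_j+\sqrt\lambda\,u_j.$$
By $(I_j)$, at the end of the pass $h_j\ge(\frac12-\frac5{16})A_j/4\ge A_j/32$. Consequently,
$$h_j\ge aA_j/32=4A_{j+1}\quad\text{at }(n_{j+1},0).\tag{3.17}$$

*(d) Firing.* The averaging step has combined the large $p_j$ from the start of pass $n_j$ with the large $h_j$ from its end. In pass $n_{j+1}$ we have $g_j\ge-3\varepsilon$ by (3.15), and $h_j'\ge(1-2\mu)h_j$. Let $0\le t<\tau_{j+1}$, and note that $\tau_{j+1}\le N/M$. By (3.16) and (3.17), at state $(n_{j+1},t)$,
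$$p_j\ge\Big(1-\frac1M\Big)\frac{a^3\Pi}{10}-\frac{3\varepsilon}M\ge\frac{a^3\Pi}{20}=2M^2A_1,$$
$$h_j\ge4(1-2\mu\tau_{j+1})A_{j+1}=2A_{j+1}.$$
As $\lambda\ge\mu/M^2$, it follows that $f_j\ge2\mu A_{j+1}$. Therefore
$$o_j=\sqrt{\lambda_{j+1}}\,A_{j+1}\quad\text{at }(n_{j+1},t),\qquad0\le t<\tau_{j+1}.\tag{3.18}$$
These values reach the last cell of the register after $L_j=n_{j+1}-\tau_{j+1}$ applications of $T$, and that cell is zero until then. For $j<J$ this proves $(I_{j+1})$.

**Step 5: conclusion.** Take $j=J$. By (c), the coordinate $z_{J,1}$ is zero at $x_N$. By (3.18), it equals $A_{J+1}/2$ at $Tx_N$. Hence
$$\|x_N-Tx_N\|\ge\frac{\varepsilon a^5}{2000M^2}\Big(\frac a{128}\Big)^J\ge N^{-1/2}e^{-K\sqrt{\log N}}$$
with $K=K(a)$. This proves (i).

For (ii), let $T_i$ and $x_1^{(i)}$ be given by (i) for $N_i=2^i\lceil N_0\rceil$, $i\ge1$. On the Hilbert direct sum define
$$T\big((y_i)_i\big)=\big(i^{-1}T_i(iy_i)\big)_i,\qquad x_1=\big(i^{-1}x_1^{(i)}\big)_i.$$
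Then $T$ is nonexpansive and $T0=0$. The iteration acts componentwise, so
$$\|x_{N_i}-Tx_{N_i}\|\ge i^{-1}N_i^{-1/2}e^{-K\sqrt{\log N_i}}.$$
Since $i\le\log_2N_i$, (ii) follows. ∎

**Remark 3.3.** (a) The order $1/\sqrt n$ in Theorem 3.1(i) is exact when $t=n$. Let $T$ be the rotation of the plane through the angle $N^{-3/2}$, and let $\|x_1\|=1$. Then
$$\|x_N\|^2\ge1-\sum_{n<N}\frac{n^2}{4N^3}\ge\frac{11}{12},\qquad\|x_N-T^Nx_N\|=2\sin\Big(\frac1{2\sqrt N}\Big)\|x_N\|\ge\frac1{2\sqrt N}.$$

(b) Under (1.2) and (1.3), Theorem 3.1 gives a quadratic rate of asymptotic regularity: $\|x_n-Tx_n\|\le\epsilon$ for *every* $n\ge K^2\|x_1-x^*\|^2/\epsilon^2$. The rate $O(1/n)$ announced in [11] thus holds for the squared residual of the last iterate. By Theorem 3.2, it fails for the unsquared residual of the last iterate.

(c) If $T$ in Theorem 3.1 is nonexpansive, a residual of order $1/n$ is available with no further evaluations of $T$. Put $y_n=\frac1n\sum_{t=0}^{n-1}T^tx_n$. The classical computation behind [1] gives
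$$\|y_n-Ty_n\|^2=\frac1n\sum_{t=0}^{n-1}\big(\|T^tx_n-Ty_n\|^2-\|T^tx_n-y_n\|^2\big)\le\frac{\|x_n-Ty_n\|^2}n.$$
Since $\|x_n-Ty_n\|\le\|x_n-Tx_n\|+\|x_n-y_n\|$, Theorem 3.1 yields $\|y_n-Ty_n\|\le2K\|x_1-x^*\|/n$. Here, as elsewhere, $n$ counts iterations of (1.1), not evaluations of $T$.

## 4. Final remarks

Under (1.2) and (1.3), and with the initial distance to $F(T)$ at most one, the worst-case residual of the $n$th modified Mann iterate in Hilbert space lies between $n^{-1/2}e^{-O(\sqrt{\log n})}$ and $O(n^{-1/2})$.

Two questions remain open here. First, condition (1.3) enters only in Step 5 of the proof of Theorem 3.1, and we do not know whether that theorem holds for arbitrarily oscillating steps in $[a,1-a]$. Second, we do not know whether the factor $e^{-K\sqrt{\log N}}$ in Theorem 3.2 can be replaced by a constant.
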